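\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\EBIC}{\mathrm{EBIC}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\bf Extended BIC for linear regression models with non-normal errors: an invariance principle and the exact tail condition for selection consistency\\}
\vspace{0.2in}
Running title: EBIC with non-normal errors
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{{\sc Summary}}

Luo and Chen (2011) proved that the extended Bayes information criterion (EBIC) is selection consistent when $p_{0n}$ out of $p_n$ features are relevant and $p_{0n}\ln p_n=o(n)$. Their proof requires normal errors. We show that, for every bounded or sub-Gaussian design satisfying the sparse Riesz condition and every coefficient vector, the margin by which EBIC accepts or rejects the true model is to first order the same as under normal errors. The essential requirement is that the largest squared error be $o_p(n\ln p_n/p_{0n})$. If this fails, no value of the EBIC parameter is consistent on all such designs. In particular, $q\ge2$ finite moments guarantee consistency if and only if $p_{0n}=O(n^{1-2/q}\ln p_n)$. We also obtain the exact critical value of the EBIC parameter, which does not depend on the error distribution, and we weaken the consistency condition of Luo and Chen.

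\section{Introduction}

In a small-$n$-large-$p$ regression problem, the number $p_n$ of features is of polynomial or exponential order in the sample size $n$, and the number $p_{0n}$ of relevant features may diverge as well. A criterion for feature selection must then charge each feature more than the largest gain in fit that chance can produce. The EBIC of \cite{CC08} does so through a penalty indexed by $\gamma\ge0$. Luo and Chen \cite{LC11} proved its selection consistency among models of size $O(p_{0n})$ when $p_{0n}\ln p_n=o(n)$, $\ln p_{0n}/\ln p_n\to\delta$,
\begin{equation}\label{old}
\gamma>\frac{1+\delta}{1-\delta}-\frac{\ln n}{2(1-\delta)\ln p_n},
\end{equation}
and every model that omits a relevant feature has squared bias of larger order than $p_{0n}\ln p_n$. Their model specifies only i.i.d.\ errors with finite variance, but, as noted in \cite{Szulc}, the proof uses normality.

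The case of normal errors has since been refined. It was shown in \cite{KKC12} that a penalty slightly above $2\ln p_n$ per feature suffices, and \cite{Rossell} obtained rates for several $L_0$ criteria, EBIC among them. Signal conditions measured per omitted feature appear in \cite{SPZ12,GZF20}. For other error distributions the available guarantees for least squares criteria require a heavier penalty. For errors with sub-Gaussian parameter $b$ and variance $\sigma^2$, \cite{Szulc} covers the range $p_{0n}\ln p_n=o(n)$ with a modified BIC in which $2\ln p_n$ is multiplied by more than $b^2/\sigma^2$. For errors with $2k$ moments and designs with normalized columns, \cite{KKC12} requires a penalty of larger order than $p_n^{1/k}$, which excludes EBIC. Robust losses are treated in \cite{KJ16}. In related problems, \cite{HW19} showed that least squares methods can retain their usual rates under heavy-tailed errors independent of the design, and \cite{FSZ18} approximated the distribution of the maximum spurious correlation over $k$ features by its normal counterpart, for sub-Gaussian errors and covariates with $k\ln(np_n)=o(n^{1/7})$.

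These results leave open whether EBIC itself, with no increase of its penalty, remains valid for non-normal errors. We answer this for bounded or sub-Gaussian designs with bounded sparse eigenvalues, over the whole range $p_{0n}\ln p_n=o(n)$. The main result (Theorem 1) is an invariance principle, valid for each design and each coefficient vector, together with a converse. It carries the constants of normal theory over to other error distributions (Theorem 2 and Corollary 3). The number of moments needed is governed by the number of \emph{relevant} features, and it decreases when the feature space grows. The converse also shows that the theorem of \cite{LC11} cannot hold under a finite variance alone. The normal calculations behind Theorem 2 are close to those in the works cited above. The new contributions are the invariance principle and the sharp condition for it.

The results are stated in \S2, and their use in selection procedures is discussed in \S3. The Appendix contains the proofs.

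\section{Selection consistency of EBIC with non-normal errors}

Consider the model
\[
y=X\beta+\epsilon,
\]
where $X=(x_{ij})$ is $n\times p_n$ and the errors $\epsilon_i$ are i.i.d.\ from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$. We often suppress the index $n$. Write $\nu(s)$ for the size of $s\subset\{1,\dots,p\}$, $X(s)$ for the corresponding columns, and $H(s)$ for the orthogonal projection onto their span. Let $s_0=\{j:\beta_j\ne0\}$, $p_0=\nu(s_0)\ge1$, $\mu=X\beta$, $\Delta(s)=\|\mu-H(s)\mu\|^2$ and $\RSS(s)=\|y-H(s)y\|^2$, where $\|\cdot\|$ is the Euclidean norm. For a fixed $\gamma\ge0$,
\[
\EBIC_\gamma(s)=n\ln\frac{\RSS(s)}n+\nu(s)\ln n+2\gamma\ln\binom p{\nu(s)}.
\]
The competitors of $s_0$ form the class $\cM=\{s\neq s_0:\nu(s)\le k_n\}$, where $k_n$ is an integer with $p_0<k_n\le p$. Throughout the paper we assume
\begin{equation}\label{standing}
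k_n\ln p=o(n),\qquad \frac{\ln p_0}{\ln p}\to\delta\in[0,1),\qquad \frac{\ln n}{\ln p}\to\rho\in[0,\infty).
\end{equation}
Put
\[
\Lambda=\gamma(1-\delta)+\frac\rho2,\qquad \gamma^*=\frac{1-\rho/2}{1-\delta},
\]
so that $\gamma>\gamma^*$ is equivalent to $\Lambda>1$. With $d(s)=\nu(s\setminus s_0)+\nu(s_0\setminus s)$, define the \emph{margin}
\[
\Gamma_n=\min_{s\in\cM}\frac{\EBIC_\gamma(s)-\EBIC_\gamma(s_0)}{d(s)\ln p}.
\]
Selection consistency means that $P(\Gamma_n>0)\to1$. Let $\Gamma_n^G$ be the margin for the same $X$ and $\beta$ when $\epsilon$ is replaced by $\sigma g$, where $g\sim N(0,I_n)$ is independent of $(X,\epsilon)$.

\medskip\noindent{\bf Design Condition}: {\it The rows of $X$ are independent, possibly non-random, and $X$ is independent of $\epsilon$. There are positive constants $M,c_{\min},c_{\max}$ such that $E\exp(x_{ij}^2/M)\le2$ for all $i,j,n$ and, with probability tending to one,}
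\begin{equation}\label{design}
\begin{gathered}
c_{\min}I\le n^{-1}X(s)^TX(s)\le c_{\max}I\quad\text{whenever }\nu(s)\le2k_n,\\
\max_i\sum_{j\in s_0}x_{ij}^2\le M(p_0+\ln n).
\end{gathered}
\end{equation}

For a non-random design with bounded entries, this is just the sparse Riesz condition. By standard random matrix bounds \cite{Ver12}, it also holds for i.i.d.\ centered normal rows whose covariance eigenvalues are bounded away from $0$ and $\infty$, and for i.i.d.\ standardized sub-Gaussian entries. In the last case the eigenvalues in (\ref{design}) tend to one uniformly, in probability. Some control of the entries is unavoidable. If $X=\sqrt nI_n$ and the errors are double exponential, one irrelevant feature lowers $\RSS$ by an amount of order $(\ln n)^2$, and every $\gamma$ fails.

\medskip\noindent{\bf Tail Condition}: {\it For every $\eta>0$,}
\[
nP\Big(\epsilon_1^2>\eta\,\frac{n\ln p}{p_0}\Big)\to0 .
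\]

Equivalently, $\max_i\epsilon_i^2=o_p(n\ln p/p_0)$. Since (\ref{standing}) allows very irregular sequences $p_0$ and $p$, the sufficiency proof also uses the following.

\medskip\noindent{\bf Side Condition}: {\it For some $a\in(0,1)$, at least one of the following holds:
{\rm(a)} $\ln p\ge n^a$ for large $n$; {\rm(b)} $p_0=O(\ln p)$; {\rm(c)} $p_0=O(n^{1-a})$ and $E|\epsilon_1|^{2+a}<\infty$; {\rm(d)} $Ee^{a|\epsilon_1|}<\infty$.}

\medskip
Each of (b) and (d) implies the tail condition. The side condition is not assumed in Corollaries 1 and 2 below, where it holds automatically.

\begin{theorem}
{\rm(i)} Under the design, tail and side conditions, for every $\gamma\ge0$ and every sequence of coefficient vectors,
\[
\Gamma_n-\Gamma_n^G\to0\quad\text{in probability}.
\]
{\rm(ii)} Suppose that the tail condition fails. For every $\gamma\ge0$ there are non-random designs with uniformly bounded entries, satisfying the design condition with $c_{\min}=1/3$ and $c_{\max}=3$, such that $\limsup_nP(\Gamma_n<0)>0$ whatever the values of the $p_0$ non-zero coefficients.
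\end{theorem}

Part (i) involves no condition on the signal. Whenever EBIC succeeds or fails under normal errors with a margin bounded away from zero, it does the same under the actual errors. The next theorem gives explicit conditions.

\begin{theorem}
Assume the design, tail and side conditions.

{\rm(i)} Let $\gamma>\gamma^*$. Suppose that for some constant $r>\Lambda^2/(\Lambda-1)+\Lambda\delta$, with probability tending to one,
\begin{equation}\label{signal}
\Delta(s)\ge2r\sigma^2\,\nu(s_0\setminus s)\ln p\quad\text{for all }s\in\cM .
\end{equation}
Then $P(\Gamma_n>c_0)\to1$ for some $c_0>0$, so EBIC is selection consistent. For normal errors this holds for every non-random design, without the design condition.

{\rm(ii)} If $\gamma<\gamma^*$ and $k_n\to\infty$, then $P(\Gamma_n<0)\to1$, whatever the values of the non-zero coefficients.
\end{theorem}

The bound (\ref{old}) tends to $\gamma^*+\delta/(1-\delta)$. Thus the term $\delta/(1-\delta)$ can be removed, and nothing more can. The consistency condition of \cite{LC11} implies (\ref{signal}) for every $r$. Under (\ref{design}), $\Delta(s)\ge nc_{\min}\sum_{j\in s_0\setminus s}\beta_j^2$, so (\ref{signal}) holds once $\min_{j\in s_0}\beta_j^2\ge2r\sigma^2\ln p/(nc_{\min})$. In \cite{LC11} this minimum must be of larger order than $p_0\ln p/n$.

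For $\gamma>\gamma^*$, call EBIC \emph{valid} for an error distribution if it is selection consistent for all designs and coefficients satisfying the design condition and (\ref{signal}).

\begin{corollary}
Let $q\ge2$ and $\gamma>\gamma^*$. EBIC is valid for every error distribution with $E|\epsilon_1|^q<\infty$ if and only if
\[
p_0=O(n^{1-2/q}\ln p).
\]
\end{corollary}

\begin{corollary}
Let $\gamma>\gamma^*$ and $p_0\asymp n^c$ with $c\ge0$. Let either $\ln p\asymp n^\kappa$ with $\kappa>0$, or $\ln p\asymp\ln n$, in which case put $\kappa=0$. EBIC is valid for a given error distribution with finite variance if and only if the tail condition holds. It is valid for all distributions with $q\ge2$ finite moments if and only if $q\ge2/(1-c+\kappa)$.
\end{corollary}

We do not claim that the constant in (\ref{signal}) is the best possible. For nearly orthogonal designs, Theorem 1 gives the exact constant.

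\begin{corollary}
Assume the design, tail and side conditions and $k_n=O(p_0)$, and let the eigenvalues in (\ref{design}) tend to one uniformly, in probability. If $\beta_j^2=2r\sigma^2\ln p/n$ for all $j\in s_0$, where $r>\delta$, then
\[
\Gamma_n\to2\min\{\Lambda-1,\ (\sqrt r-\sqrt\delta)^2-\Lambda\}\quad\text{in probability}.
\]
\end{corollary}

For $p\ge n$, the limit is positive for some $\gamma$ exactly when $r>(1+\sqrt\delta)^2$. This is the boundary for exact recovery known from normal theory, see \cite{JJ12}.

The proof of Theorem 1 rests on four lemmas, in which $\sigma=1$ and $\ell=\ln p$. For $s\in\cM$ define the projections
\[
A_s=H(s\cup s_0)-H(s_0),\qquad D_s=H(s_0)-H(s\cap s_0),\qquad \Pi_s=A_s+D_s,
\]
and let $\|x\|_*=\max_{s\in\cM}\|\Pi_sx\|/\sqrt{d(s)\ell}$. The rank of $\Pi_s$ is at most $d(s)$.

\begin{lemma}
Assume the design, tail and side conditions. Let $T_n\to\infty$, and let $\xi_i$ be $\epsilon_i1\{|\epsilon_i|>T_n\}$ minus its mean. Then $\|\xi\|_*\to0$ in probability.
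\end{lemma}

A unit vector in the range of $\Pi_s$ can have coordinates too large for a normal approximation at the level $\sqrt{d(s)\ell}$, even when the design is bounded. The next lemma shows that these large coordinates form comparatively few patterns.

\begin{lemma}
Under the design condition there are non-random $\alpha_n,\zeta_n\to0$ such that, with probability tending to one, the following holds for all integers $1\le K\le4k_n$. Put $L=K\ell$, and let $\bar u$ denote $u$ with its coordinates clipped to $[-\alpha_n/\sqrt L,\alpha_n/\sqrt L]$. Then
\[
\{u-\bar u:\ \|u\|=1,\ \Pi_su=u\text{ for some }s\in\cM\text{ with }d(s)\le K\}
\]
is a union of at most $e^{\zeta_nL}$ sets of Euclidean diameter at most $\zeta_n$.
\end{lemma}

\begin{lemma}
Let $\Phi(x)=\max_{a\in\mathcal A}\min_{b\in\mathcal B_a}\{c_{ab}+\ip{v_{ab}}x\}$, where each index set has at most $e^{3L}$ elements, $\|v_{ab}\|\le1$, $\|v_{ab}\|_\infty\le\alpha/\sqrt L$ and $0<\alpha\le1$. If the errors are bounded, then
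\[
P\{|\Phi(\epsilon)-\Phi(g)|>C\alpha^{1/3}\sqrt L+t\}\le C/t^2\quad\text{for all }t>0,
\]
where $C$ depends only on the error distribution.
\end{lemma}

\begin{lemma}
Assume the design, tail and side conditions. Let $f_s$, $s\in\cM$, be $1$-Lipschitz functions on $\mathbb R^n$, possibly depending on $X$, and let $F(x)=\max_{s\in\cM}f_s\big(\Pi_sx/\sqrt{d(s)\ell}\big)$. Then $F(\epsilon)-F(g)\to0$ in probability.
\end{lemma}

\section{Application to feature selection procedures}

In practice EBIC is minimized over a short list of models, obtained for instance by screening followed by a penalized likelihood path, as in \cite{LC11}. Let $\mathcal C_n$ be any data-dependent list of models of size at most $k_n$. On the event $\{\Gamma_n>0,\ s_0\in\mathcal C_n\}$ the minimizer over $\mathcal C_n$ is $s_0$. Under the conditions of Theorem 2(i), the procedure is therefore selection consistent as soon as $P(s_0\in\mathcal C_n)\to1$. The negative results concern the search over all of $\cM$, since a short list may omit the models that beat $s_0$.

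For $p\asymp n^\kappa$ and $p_0\asymp n^c$ we have $\gamma^*=(\kappa-1/2)/(\kappa-c)$. Suppose that the design condition and (\ref{signal}) hold and that the errors have $2/(1-c)$ moments. Then the common choice $\gamma=1$ is consistent for $c<1/2$ and inconsistent for $c>1/2$. The bound (\ref{old}) covers only $c<1/4$, with normal errors. In an ultra-high dimensional space, $\gamma^*=1$. The simulations of \cite{LC11} use $p_0\asymp n^{0.325}$ and $\ln p\asymp n^{0.35}$. For this pattern, Corollary 2 shows that every fixed $\gamma>1$ is valid for every error distribution with finite variance. Our results are of first order and do not decide the case $\gamma=\gamma^*$.

\appendix
\section{Appendix}

By rescaling $y$ we take $\sigma=1$. The letter $C$ denotes constants that do not depend on $n$, $s$ or $K$, and $n$ is assumed large. We use symmetrization, Gaussian concentration and the inequalities of Bernstein, Bennett, Efron--Stein and Slepian, for which see \cite{BLM13,LT91}. Unless stated otherwise, the proofs of the lemmas are conditional on a design satisfying (\ref{design}), and the bounds are uniform over such designs.

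Let $Z=X/\sqrt n$ have columns $z_k$. Put $Z_0=Z(s_0)$ and $H_0=H(s_0)$, and let $e_i$ be the coordinate vectors. By (\ref{design}),
\[
\|H_0e_i\|^2\le h:=M(p_0+\ln n)/(nc_{\min}).
\]
Put $w_k=H_0z_k$ for $k\notin s_0$, and let $w_k$, $k\in s_0$, be the columns of $Z_0(Z_0^TZ_0)^{-1}$. All $w_k$ lie in the range of $H_0$, and (\ref{design}) gives
\begin{equation}\label{bessel}
\sum_{k\in J}\ip{w_k}x^2\le C\|H_0x\|^2\quad\text{whenever }\nu(J)\le p_0 .
\end{equation}
In particular $\|w_k\|\le C$ and $\|w_k\|_\infty\le C\sqrt h$.

Let $u$ be a unit vector in the range of $\Pi_s$. Then $A_su=(I-H_0)Zb$ for some $b$ supported on $s\setminus s_0$. This vector is $Zb$ plus a combination of the columns in $s_0$, so $c_{\min}\|b\|^2\le1$. Also $D_su=\sum_{k\in s_0\setminus s}b_k'w_k$ with $b'_k=\ip{z_k}{D_su}$, so $\|b'\|^2\le c_{\max}$. Hence
\begin{equation}\label{rep}
u=\sum_{k\in s\setminus s_0}b_k(z_k-w_k)+\sum_{k\in s_0\setminus s}b'_kw_k,\qquad \|b\|+\|b'\|\le C.
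\end{equation}

\subsection{Proof of Lemma 1}

\begin{proof}
By (\ref{rep}) it suffices to show that $\max_k|\ip{z_k}\xi|$ and $\max_k|\ip{w_k}\xi|$ are $o_p(\sqrt\ell)$. Let $v=E[\epsilon_1^2;|\epsilon_1|>T_n]$, which tends to zero.

For the first maximum we do not condition on $X$. Let $r_i$ be independent random signs. For each $k$ the variables $r_ix_{ik}$, $i\le n$, are independent, symmetric and uniformly sub-Gaussian. Symmetrizing given $X$, and then conditioning on $\xi$, we get
\[
E\max_k|\ip{z_k}\xi|\le\frac2{\sqrt n}E\max_k\Big|\sum_ir_ix_{ik}\xi_i\Big|\le C\sqrt{\ell/n}\,E\|\xi\|\le C\sqrt{v\ell}.
\]

For the second maximum, $E\max_k\ip{w_k}\xi^2\le CE\|H_0\xi\|^2\le Cvp_0$. This settles case (b) of the side condition, and also those $n$ for which $p_0\le\ell$. So assume $p_0>\ell$, which gives $h\le Cp_0/n$.

In case (d), $E|\xi_1|^m\le m!(2/a)^mv'$ for all $m\ge2$, where $v'=E[e^{a|\epsilon_1|};|\epsilon_1|>T_n]\to0$. Bernstein's inequality and a union bound give $\max_k|\ip{w_k}\xi|=O_p(\sqrt{v'\ell}+\sqrt h\,\ell)=o_p(\sqrt\ell)$.

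Cases (a) and (c) remain. Let $b_n=\sqrt{n\ell/p_0}$. By the tail condition there is $\eta=\eta_n\to0$ with $\eta\ge1/\ln n$ and $nP(|\epsilon_1|>\eta b_n)\to0$. Restrict $\epsilon_i1\{|\epsilon_i|>T_n\}$ to each of the ranges
\[
|\epsilon_i|\le\eta b_n/\ell,\qquad \eta b_n/\ell<|\epsilon_i|\le\eta b_n,\qquad |\epsilon_i|>\eta b_n,
\]
and center the pieces. This gives $\xi=\xi^{(1)}+\xi^{(2)}+\xi^{(3)}$.

The summands of $\ip{w_k}{\xi^{(1)}}$ are bounded by $C\eta/\sqrt\ell$ and have total variance at most $Cv$. By Bernstein's inequality the maximum over $k$ is $O_p\{(\sqrt v+\eta)\sqrt\ell\}$. With probability tending to one no error exceeds $\eta b_n$ in absolute value. Then $\xi^{(3)}$ consists only of its centering constants, and the Cauchy--Schwarz inequality gives $\|\xi^{(3)}\|^2\le nP(|\epsilon_1|>\eta b_n)\to0$.

For $\xi^{(2)}$ a union bound over all $p$ features is too costly. We use a first passage argument of Hoffmann-J\o rgensen type, in which (\ref{bessel}) leaves fewer than $p_0$ candidates at any time. Fix $\tau>0$ and put $x=\tau\sqrt\ell$,
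\[
W_m=\sum_{i\le m}\xi_i^{(2)}H_0e_i,\qquad S_k(m)=\ip{w_k}{W_m},\qquad J_m=\{k:|S_k(m)|\ge x\}.
\]
The increments of $S_k$ are independent, centered and bounded by $x_0=C\eta\sqrt\ell\le x$. Their total variance is at most $CV$, where $V=E[\epsilon_1^2;|\epsilon_1|>\eta b_n/\ell]$. In case (a) we use $V\le1$, and in case (c) we use $V\le C\eta^{-a}(p_0\ell/n)^{a/2}$. In both cases $V/(\eta\ell)\le n^{-a^2/3}$. Bennett's inequality yields, for all $k$ and $m$,
\begin{equation}\label{bennett}
P\{|S_k(n)-S_k(m)|\ge x\}\le2\Big(\frac{eCV}{xx_0}\Big)^{x/x_0}\le n^{-3},
\end{equation}
because $x/x_0\to\infty$. If $\nu(J_m)\ge p_0$, then (\ref{bessel}) gives $p_0x^2\le C\|W_m\|^2$. Since $E\|W_n\|^2\le p_0$, Doob's inequality shows that this happens for some $m$ with probability at most $C/x^2$.

Suppose that $|S_k(n)|\ge3x$, and let $m$ be the first index with $k\in J_m$. Then $|S_k(m)|\le2x$, so $|S_k(n)-S_k(m)|\ge x$. The set $J_m$ is independent of the increments after time $m$. Summing (\ref{bennett}) over $m$ and $k\in J_m$, on the event $\nu(J_m)<p_0$, gives
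\[
P\{\max_k|S_k(n)|\ge3x\}\le C/x^2+np_0n^{-3}\to0 .
\]
As $S_k(n)=\ip{w_k}{\xi^{(2)}}$ and $\tau$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Lemma 2}

\begin{proof}
We combine Maurey's sampling argument \cite{Pis81} with the perceptron covering argument of \cite{Zha02}. Let
\[
\omega=\min\{n/(k_n\ell),\ln n\}\to\infty,\qquad \alpha=\alpha_n=\omega^{-1/8},\qquad B=\omega^{1/16}.
\]
Write $z_k=z_k'+z_k''$, where $z_k'$ keeps the coordinates with $|x_{ik}|\le B$. We have
\[
E\exp\big(x_{ik}^21\{|x_{ik}|>B\}/(2M)\big)\le1+2e^{-B^2/(2M)}.
\]
Put $\chi^2=4M(e^{-B^2/(2M)}+\ell/n)$, which tends to zero. Unconditionally, independence of the rows and Markov's inequality give $P(\|z_k''\|>\chi)\le p^{-2}$. So we may assume $\max_k\|z''_k\|\le\chi$. Put $\zeta_0=\alpha+\chi$.

Fix $K$, and let $\theta=\alpha/\sqrt L$ and $m=2/\theta^2$. Then $m/n\le8\omega^{-3/4}$, so $B(m/n)^{1/4}\le C\alpha$. Let $\|x\|_{[m]}$ be the largest Euclidean norm of a subvector of $x$ with at most $m$ coordinates. For a unit vector $u$, at most $\theta^{-2}$ coordinates of $u-\bar u$ are non-zero, and $u\mapsto u-\bar u$ is $1$-Lipschitz in each coordinate. Hence for unit vectors $u,v$,
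\begin{equation}\label{contract}
\|(u-\bar u)-(v-\bar v)\|\le\|u-v\|_{[m]} .
\end{equation}
By (\ref{rep}), each $u$ in the lemma equals $Zb+u_0$, where $\|b\|_1\le C\sqrt K$, $H_0u_0=u_0$ and $\|u_0\|\le1+\|Zb\|\le C$. We approximate the two terms in $\|\cdot\|_{[m]}$.

\medskip\noindent{\it The term $Zb$.} Let $N=\lfloor\zeta_0K\rfloor$. If $N=0$, the approximation $0$ has error
\[
\|Zb\|_{[m]}\le C\sqrt K\,(B\sqrt{m/n}+\chi)\le C\sqrt{\zeta_0}.
\]
If $N\ge1$, write $Zb$ as the mean of a random vector with values in $\{\pm C\sqrt Kz_k:k\le p\}$, and average $N$ independent copies. The error of this average splits as $f'+f''$ according to $z_k=z_k'+z_k''$. Both parts are averages of i.i.d.\ centered vectors, so
\[
E(f'_i)^4\le C\{KB^2/(nN)\}^2,\qquad E\|f''\|^2\le CK\chi^2/N .
\]
Since $\|f'\|_{[m]}\le m^{1/4}\|f'\|_4$ and $K/N\le2/\zeta_0$,
\[
E\|f'+f''\|_{[m]}\le C\sqrt{K/N}\,\{B(m/n)^{1/4}+\chi\}\le C\sqrt{\zeta_0}.
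\]
In either case, one of at most $(2p)^N\le e^{2\zeta_0L}$ fixed vectors is within $C\sqrt{\zeta_0}$ of $Zb$.

\medskip\noindent{\it The term $u_0$.} Put $\tau=\alpha\theta$ and start from $\hat u=0$. As long as some coordinate $i$ of $u_0-\hat u$ exceeds $\tau$ in absolute value, add $\pm(\tau/h)H_0e_i$ to $\hat u$, with the sign of that coordinate. The vector $u_0-\hat u$ stays in the range of $H_0$, and each step lowers $\|u_0-\hat u\|^2$ by at least $2\tau^2/h-\tau^2/h$. The process therefore stops within $Ch/\tau^2$ steps, and then $\|u_0-\hat u\|_{[m]}\le\tau\sqrt m=\sqrt2\alpha$. As $h\ln n\le C/\omega$, the logarithm of the number of possible outcomes is at most
\[
Ch\tau^{-2}\ln(2n+1)\le CL/(\alpha^4\omega)=CL\omega^{-1/2}.
\]

Group the vectors $u$ by their pair of approximations and apply (\ref{contract}). This proves the lemma with $\zeta_n=C\sqrt{\zeta_0}$.
\end{proof}

\subsection{Proof of Lemma 3}

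\begin{proof}
We use Lindeberg's method with a smoothed maximum \cite{Cha05} and a randomized interpolation, as in \cite{DZ20}. A comparison of this kind for plain maxima is given in \cite{Sha23}.

Put $\theta=\alpha/\sqrt L$ and $\lambda=\alpha^{-1/3}\sqrt L$. Then $\lambda\theta\le1$ and $L/\lambda=\lambda^2\theta=\alpha^{1/3}\sqrt L$. Define
\[
Y_{ab}=e^{-\lambda(c_{ab}+\ip{v_{ab}}x)},\qquad Y_a=\sum_bY_{ab},\qquad \Psi(x)=\lambda^{-1}\ln\sum_aY_a^{-1}.
\]
Then $|\Psi-\Phi|\le3L/\lambda$. The weights $\pi(a,b)=e^{-\lambda\Psi}Y_a^{-2}Y_{ab}$ sum to one. Fix $i$, and regard the $i$th coordinate of $v_{ab}$ as a random variable $V$ under $\pi$. Let $\tilde V=E_\pi(V\mid a)$ and $Q_i(x)=E_\pi V^2$, and note that $\sum_iQ_i(x)\le1$. Differentiation gives
\begin{gather*}
\partial_i\Psi=E_\pi V,\qquad \partial_i\ln\pi=\lambda(2\tilde V-E_\pi V-V),\qquad \partial_i\tilde V=-\lambda\mathrm{Var}_\pi(V\mid a),\\
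\partial_i^2\Psi=\lambda\{2E_\pi\tilde V^2-(E_\pi V)^2-E_\pi V^2\}.
\end{gather*}
Since $|V|\le\theta$, we have $|\partial_i\ln\pi|\le4\lambda\theta\le4$, and consequently
\begin{equation}\label{deriv}
(\partial_i\Psi)^2\le Q_i,\qquad |\partial_i^3\Psi|\le20\lambda^2\theta Q_i,\qquad Q_i(x+ze_i)\le e^{4|z|}Q_i(x).
\end{equation}

For $t\in[0,1]$, let $x^t$ have independent coordinates, each distributed as $\epsilon_1$ with probability $t$ and as $g_1$ otherwise. Let $x^{t,i}$ be $x^t$ with its $i$th coordinate set to zero. By (\ref{deriv}) and Jensen's inequality,
\[
EQ_i(x^t)\ge Ee^{-4|x^t_i|}\,EQ_i(x^{t,i})\ge e^{-4}EQ_i(x^{t,i}).
\]
Hence $\sum_iEQ_i(x^{t,i})\le e^4$. The first two moments of $\epsilon_i$ and $g_i$ agree. Taking them independent of $x^t$, Taylor's formula and (\ref{deriv}) give
\[
\Big|\frac d{dt}E\Psi(x^t)\Big|=\Big|\sum_iE\{\Psi(x^{t,i}+\epsilon_ie_i)-\Psi(x^{t,i}+g_ie_i)\}\Big|\le C\lambda^2\theta .
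\]
Thus $|E\Psi(\epsilon)-E\Psi(g)|\le C\alpha^{1/3}\sqrt L$. By the Efron--Stein inequality and (\ref{deriv}),
\[
\mathrm{Var}\,\Psi(x^t)\le\sum_iE\{\Psi(x^t)-\Psi(x^{t,i})\}^2\le C\sum_iEQ_i(x^{t,i})\le C.
\]
Chebyshev's inequality, applied to $\Psi(\epsilon)$ and $\Psi(g)$, completes the proof.
\end{proof}

\subsection{Proof of Lemma 4}

\begin{proof}
\noindent{\it Case I: bounded errors.} Condition on a design for which the conclusion of Lemma 2 also holds. Divide $\cM$ into the blocks $\cM_K=\{s\in\cM:K/2<d(s)\le K\}$, $K=1,2,4,\dots$, and discard the empty ones, so that $K\le4k_n$. Let $F_K$ be the maximum defining $F$, restricted to $\cM_K$. With $L=K\ell$, the block has at most $(p+1)^K\le e^{2L}$ members.

For $s\in\cM_K$ choose an $\ell^{-1}$-net $U_s$ of the unit sphere in the range of $\Pi_s$, with at most $(1+2\ell)^K\le e^L$ points. Let $U=\bigcup_{s\in\cM_K}U_s$. If $x$ is $\epsilon$ or $g$, then $P(|\ip vx|>t)\le2\exp\{-t^2/(C\|v\|^2)\}$. Apply this to the vectors of $U$, to one representative of each set in Lemma 2, and to the differences between the vectors $u-\bar u$, $u\in U$, and their representatives. With probability at least $1-Ce^{-\sqrt L}$,
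\begin{equation}\label{good}
\max_{s\in\cM_K}\|\Pi_sx\|\le C_0\sqrt L,\qquad
\max_{u\in U}|\ip{u-\bar u}x|\le C(\zeta_nL+\sqrt L)^{1/2}+C\zeta_n\sqrt L,
\end{equation}
for a constant $C_0$. The last bound is $o(\sqrt L)$ uniformly in $K$, and $\sum_Ke^{-\sqrt{K\ell}}\to0$. So we may assume (\ref{good}) for all $K$ and both choices of $x$. In particular $\|g\|_*=O_p(1)$.

The function $\psi_s(z)=\frac12\sqrt Lf_s(z/\sqrt{d(s)\ell})$ is $1$-Lipschitz. For $z$ in the ball of radius $C_0\sqrt L$ in the range of $\Pi_s$,
\[
\psi_s(z)=\max_v\{\psi_s(v)-\|z-v\|\}=\max_v\min_u\{\psi_s(v)+\ip u{z-v}\},
\]
where $v$ runs over that ball and $u$ over the unit sphere of the same space. Restrict $u$ to $U_s$, and restrict $v$ to a $(C_0\sqrt L/\ell)$-net $V_s$ with at most $e^L$ points. This changes the value by $O(\sqrt L/\ell)$. Taking $z=\Pi_sx$ and using (\ref{good}), we find, uniformly in $K$,
\[
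\tfrac12\sqrt LF_K(x)=\max_{s\in\cM_K,\,v\in V_s}\ \min_{u\in U_s}\{\psi_s(v)-\ip uv+\ip{\bar u}x\}+o(\sqrt L).
\]
Apply Lemma 3 with $t=\tau\sqrt L$ for a fixed $\tau>0$. The exceptional probabilities add up to at most $\sum_{K=1,2,4,\dots}C/(\tau^2K\ell)\to0$. Hence $|F(\epsilon)-F(g)|\le\max_K|F_K(\epsilon)-F_K(g)|=o_p(1)$.

\medskip\noindent{\it Case II: general errors.} Let $\epsilon_i^{(T)}$ be $\epsilon_i1\{|\epsilon_i|\le T\}$ minus its mean. Its standard deviation $\sigma_T\le1$ tends to one as $T\to\infty$. For each fixed large $T$, Case I applied to $\epsilon^{(T)}/\sigma_T$ and $f_s(\sigma_T\,\cdot)$ gives $F(\epsilon^{(T)})-F(\sigma_Tg)=o_p(1)$. The same therefore holds for $T=T_n\to\infty$ slowly enough. Finally,
\[
|F(\epsilon)-F(\epsilon^{(T_n)})|\le\|\xi\|_*,\qquad |F(\sigma_{T_n}g)-F(g)|\le(1-\sigma_{T_n})\|g\|_* .
\]
The first bound is $o_p(1)$ by Lemma 1, and the second because $\|g\|_*=O_p(1)$.
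\end{proof}

\subsection{Proof of Theorem 1}

We first record three facts that hold for any design. For $s\in\cM$ write $i=\nu(s_0\setminus s)$, $j=\nu(s\setminus s_0)$ and $d=i+j$. All remainder terms below are uniform in $s$.

First, let $\pen(s)$ be the EBIC penalty of $s$ minus that of $s_0$. Since $\binom pm/\binom p{m-1}=(p-m+1)/m$, there is a constant $C_1$ such that
\begin{equation}\label{pen}
|\pen(s)|\le C_1d\ell,\qquad \pen(s)=2\Lambda(j-i)\ell+o(d\ell)\ \text{ if }j\le p_0\ell .
\end{equation}
For the second statement, note that $p_0\ell=o(p)$ and that the average of $\ln m$ over the steps between $\nu(s)$ and $p_0$ lies between $\ln p_0-1$ and $\ln\{p_0(1+\ell)\}$.

Second, a projection $A$ of rank at most $j$ satisfies $P(\|Ag\|>\sqrt j+\sqrt{2t})\le e^{-t}$. The projection $A_s$ depends only on $s\setminus s_0$, and $D_s$ only on $s_0\setminus s$. Take $t=\ln\binom pj+j\sqrt\ell$ for $A_s$, take $t=i\ln p_0+i\sqrt\ell$ for $D_s$, and sum. With probability tending to one, for all $s\in\cM$,
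\begin{equation}\label{gauss}
\|A_sg\|^2\le2\ln\binom pj+o(j\ell),\qquad \|D_sg\|^2\le2\delta i\ell+o(i\ell).
\end{equation}
In particular $\|g\|_*^2\le2+o_p(1)$.

Third, let $B_s=H(s\cup s_0)-H(s)$. Then $B_s\Pi_s=B_s$, $\|B_s\mu\|^2=\Delta(s)$, and
\[
G_s:=\RSS(s)-\RSS(s_0)=\|B_sy\|^2-\|A_s\epsilon\|^2 .
\]
Moreover $\RSS(s_0)/n\to1$ in probability, by the law of large numbers and $E\|H_0\epsilon\|^2\le p_0$.

\begin{proof}[Proof of part (i)]
Lemma 4 with $f_s=\|\cdot\|$ shows that $P(\|\epsilon\|_*^2\le3)\to1$. Let $R=2C_1+4$ and
\[
\phi_s(z)=\min\big\{\|B_s(z+\mu/\sqrt{d\ell})\|^2,R\big\}-\min\{\|A_sz\|^2,3\}+\frac{\pen(s)}{d\ell}.
\]
We claim that
\begin{equation}\label{reduce}
\Gamma_n=\min_{s\in\cM}\frac{G_s+\pen(s)}{d\ell}+o_p(1)=\min_{s\in\cM}\phi_s\big(\Pi_s\epsilon/\sqrt{d\ell}\big)+o_p(1).
\end{equation}
The difference of the EBIC values is $n\ln\{1+G_s/\RSS(s_0)\}+\pen(s)$. Work on the event $\|\epsilon\|_*^2\le3$. If $\|B_sy\|^2\le Rd\ell$, then $|G_s|\le Rd\ell=o(n)$, and the terms indexed by $s$ in the three minima agree up to $o_p(1)$. If $\|B_sy\|^2>Rd\ell$, then $G_s\ge(R-3)d\ell$, and all three terms are at least $C_1+1-o_p(1)$. Such $s$ do not affect the minima, because any $s\supset s_0$ in $\cM$ has $B_s=0$ and gives terms at most $C_1$. This proves (\ref{reduce}).

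By (\ref{gauss}), the same argument proves (\ref{reduce}) for $\Gamma_n^G$, with $g$ in place of $\epsilon$, for any design. The functions $\phi_s$ are $4\sqrt R$-Lipschitz. Lemma 4 with $f_s=-\phi_s/(4\sqrt R)$ completes the proof.
\end{proof}

\begin{proof}[Proof of part (ii)]
There are $\eta,c_1>0$ and a subsequence along which $\pi_n=P(\epsilon_1^2>\eta n\ell/p_0)\ge c_1/n$. Choose $\vartheta\in(0,1/4]$ with $\sqrt{\eta/(8\vartheta)}\ge1+\sqrt{2\Lambda+1}$. We construct bounded features whose residuals, after regression on the relevant features, have entries of order $\sqrt{p_0}$.

Let $m$ be the largest power of $4$ not exceeding $p_0$. There are $m\times m$ matrices $W_1,W_2$ with entries $\pm1$ such that $W_1W_1^T=W_2W_2^T=mI$ and all entries of $W_2W_1^T$ are $\pm\sqrt m$. For $m=4$, take the Sylvester--Hadamard matrix and $\mathbf{11}^T-2I$. In general, take their Kronecker powers.

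Let $N=\lfloor\vartheta n/m\rfloor$. Let $Q_1$ be the $n\times m$ matrix with $N$ stacked copies of $W_1/\sqrt{Nm}$ in its first $Nm$ rows and zeros elsewhere. Define $Q_2$ in the same way from $W_2$ and the next $Nm$ rows. Then $(Q_1,Q_2)$ has orthonormal columns, and $O=W_1^T/\sqrt m$ is orthogonal. The columns of $Z=X/\sqrt n$ are as follows.
\begin{itemize}
\item The $m$ columns of $Q_1+Q_2$ are relevant.
\item The $m$ columns of $Q_2O$ are irrelevant.
\item The other $p-2m$ columns, of which $p_0-m$ are relevant, are supported on the last $n'=n-2Nm\ge n/2$ rows. There they have entries $\pm1/\sqrt{n'}$, chosen so that the Gram matrix of any $2k_n$ or fewer of them has eigenvalues in $[1/2,3/2]$. Random signs achieve this with probability tending to one, as $k_n\ell=o(n)$, see \cite{Ver12}.
\end{itemize}
All entries of $X$ are bounded by $\sqrt{2/\vartheta}$. The first $2m$ columns of $Z$ are orthogonal to the others and have Gram matrix
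$\left(\begin{smallmatrix}2I&O\\O^T&I\end{smallmatrix}\right)$,
whose eigenvalues are $(3\pm\sqrt5)/2$. So the design condition holds with the stated constants.

We have $(I-H_0)Q_2O=(Q_2-Q_1)O/2$. Adding the $k$th column of $Q_2O$ to $s_0$ therefore lowers $\RSS$ by $\ip{u_k}\epsilon^2$, where $u_k=(Q_2-Q_1)Oe_k/\sqrt2$. The first $Nm$ rows of $Q_1O$ are copies of $I/\sqrt N$. Thus for each row $l\le Nm$ there is $k(l)$ with
\[
\ip{u_{k(l)}}\epsilon=-\epsilon_l/\sqrt{2N}+R_l,
\]
where $R_l$ is independent of $\epsilon_l$ and $ER_l^2\le1$.

Let $n_1=\min\{Nm,\lfloor\sqrt\ell/\pi_n\rfloor\}$. Along the subsequence, the probability that $\epsilon_l^2>\eta n\ell/p_0$ for some $l\le n_1$ is at least $1-e^{-n_1\pi_n}\ge1-e^{-c_1\vartheta/2}$. The probability that some such $l$ also has $|R_l|>\sqrt\ell$ is at most $n_1\pi_n/\ell\to0$. Since $2N\le8\vartheta n/p_0$, with probability bounded away from zero some $k$ satisfies
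\[
|\ip{u_k}\epsilon|\ge\big\{\sqrt{\eta/(8\vartheta)}-1\big\}\sqrt\ell\ge\sqrt{(2\Lambda+1)\ell}.
\]
By $\ln(1-x)\le-x$ and (\ref{pen}), adding this feature changes EBIC by at most $-n(2\Lambda+1)\ell/\RSS(s_0)+2\Lambda\ell+o(\ell)=-\ell\{1+o_p(1)\}$. The argument does not involve the values of the coefficients.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
By Theorem 1(i) it suffices to show that $\Gamma_n^G$ has the stated sign and is bounded away from zero. So let $\epsilon=g$. For part (i), by (\ref{reduce}), we need a positive lower bound on $\{G_s+\pen(s)\}/(d\ell)$. We use only (\ref{signal}), (\ref{pen}) and (\ref{gauss}), so the design condition is not needed here.

\medskip\noindent{\it Case I: $j\le p_0\ell$.} For $t>0$ we have $\|v+w\|^2\ge\frac t{1+t}\|v\|^2-t\|w\|^2$. Also $\|B_sg\|^2\le\|\Pi_sg\|^2\le2(j+\delta i)\ell+o(d\ell)$. Therefore
\[
\frac{G_s+\pen(s)}{2\ell}\ge j(\Lambda-1-t)+i\Big(\frac{rt}{1+t}-t\delta-\Lambda\Big)-o(d).
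\]
At $t=\Lambda-1$ the coefficient of $i$ is positive, by the assumption on $r$. For a slightly smaller $t$ both coefficients are positive.

\medskip\noindent{\it Case II: $j>p_0\ell$.} Now $d$ and $\nu(s)$ both equal $j\{1+o(1)\}$. Put $b=\ln\binom pj/(j\ell)\in[0,1]$. Since $\binom pj\ge(p/j)^j$ and $j\le n$, we have $\rho\ge1-b-o(1)$. Moreover $\pen(s)=j\ell\{\rho+2\gamma b+o(1)\}$ and $G_s\ge-\|A_sg\|^2$. Hence
\[
\frac{G_s+\pen(s)}{j\ell}\ge(1-b)\rho+b(\rho+2\gamma-2)-o(1)\ge(1-b)^2+2b(\Lambda-1)-o(1).
\]
The function $(1-b)^2+2b(\Lambda-1)$ has a positive minimum on $[0,1]$. This proves (i).

\medskip
For part (ii), let $u_k=(I-H_0)z_k/\|(I-H_0)z_k\|$ for $k\notin s_0$. By (\ref{design}), for each $l\notin s_0$ and each set $J$ of at most $k_n$ irrelevant features,
\[
\sum_{k\in J}\ip{u_k}{u_l}^2\le c_{\min}^{-1}\sum_{k\in J}\ip{z_k}{u_l}^2\le c_{\max}/c_{\min}.
\]
Fix $\tau\in(0,1)$. As $k_n\to\infty$, each $l$ has $|\ip{u_k}{u_l}|>\tau$ for at most $C/\tau^2$ indices $k$. A greedy choice gives at least $\tau^2(p-p_0)/C$ of the vectors $u_k$ with pairwise inner products at most $\tau$. Slepian's comparison with equicorrelated normal variables yields $\max_k\ip{u_k}g^2\ge2(1-\tau)\ell\{1-o_p(1)\}$. Take $s=s_0\cup\{k\}$ in (\ref{reduce}) and let $\tau\to0$. We obtain $\Gamma_n^G\le2(\Lambda-1)+o_p(1)$, and $\Lambda<1$.
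\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary 1]
Let $b_n=\sqrt{n\ell/p_0}$. The stated condition says that $b_n^q/n$ is bounded away from zero. If it holds, the tail condition follows from $nP(|\epsilon_1|^q>\eta n)\to0$. For $q=2$ we are in case (b) of the side condition. For $q>2$ we have $p_0^2\le Cn^{1-2/q}p_0\ell\le Cn^{2-2/q}$, which gives case (c). So Theorem 2(i) applies.

If the condition fails, choose $n_1<n_2<\cdots$ with $\sum_lb_{n_l}^q/n_l<\infty$ and $\sum_l1/n_l\le1$. Give mass $1/(2n_l)$ to each of $\pm b_{n_l}$, and the remaining mass to $0$. This distribution has mean zero and a finite $q$th moment, but $n_lP(\epsilon_1^2>b_{n_l}^2/2)\ge1$. Apply Theorem 1(ii), with coefficients large enough for (\ref{signal}).
\end{proof}

\begin{proof}[Proof of Corollary 2]
The second assertion is a case of Corollary 1. For the first, by Theorems 1(ii) and 2(i), it suffices to derive the side condition from the tail condition. If $\kappa>0$, case (a) holds. If $c=0$, case (b) holds. Otherwise $P(\epsilon_1^2>Cn^{1-c}\ln n)\le1/n$ for all large $n$. Then all moments of order below $2/(1-c)$ are finite, and case (c) holds.
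\end{proof}

\begin{proof}[Proof of Corollary 3]
By Theorem 1(i) we may take $\epsilon=g$ and condition on the design. In operator norm, $H(t)=Z(t)Z(t)^T+o(1)$ uniformly over $\nu(t)\le2k_n$. So both $B_s$ and $D_s$ equal $Z(s_0\setminus s)Z(s_0\setminus s)^T+o(1)$, and (\ref{gauss}) gives
\[
\|B_sg\|\le\|D_sg\|+o(1)\|\Pi_sg\|\le\sqrt{2\delta i\ell}+o(\sqrt{d\ell}).
\]
As $\Delta(s)\ge2ri\ell\{1-o(1)\}$, it follows from (\ref{pen}) and (\ref{gauss}) that
\[
G_s+\pen(s)\ge2\ell\big[j(\Lambda-1)+i\{(\sqrt r-\sqrt\delta)^2-\Lambda\}\big]-o(d\ell).
\]
With (\ref{reduce}), this is the required lower bound.

For the upper bound, the vectors $u_k$ in the proof of Theorem 2(ii) now have pairwise inner products $o(1)$, so adding one feature gives $\Gamma_n\le2(\Lambda-1)+o_p(1)$ as before. For $s=s_0\setminus\{k\}$ we have $G_s=\ip{v_k}{\mu+g}^2$, where $v_k=\mathrm{sign}(\beta_k)w_k/\|w_k\|$ and $\ip{v_k}\mu=\sqrt{2r\ell}\{1+o(1)\}$. The $v_k$ also have pairwise inner products $o(1)$. By Slepian's inequality and (\ref{gauss}), $\min_k\ip{v_k}g=-\sqrt{2\delta\ell}+o_p(\sqrt\ell)$. Hence $\Gamma_n\le2\{(\sqrt r-\sqrt\delta)^2-\Lambda\}+o_p(1)$.
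\end{proof}

\end{document}
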